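# A Pigeonhole Proof of the Column Sparsity Lower Bound for Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachin [Nac10] proved that a real matrix with $\Theta(k\log(n/k))$ rows that allows deterministic $\ell_1/\ell_1$ sparse recovery must have column sparsity $\Omega(\log(n/k))$. We give a short, self-contained proof of this theorem, with an explicit constant. It consists of two applications of the pigeonhole principle, and needs no error-correcting code, no volume comparison and no estimate of binomial coefficients.

## 1 Introduction

How many entries of a linear sketch must change when one coordinate of the signal changes? In compressed sensing, a signal $x\in\mathbb R^n$ is stored as a short *sketch* $Ax$. An update to $x_i$ touches one entry of the sketch for each nonzero entry in the $i$-th column of $A$. For this reason one wants $A$ to have both few rows and sparse columns.

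The sketch must also retain enough information about $x$. In the **stable sparse recovery problem** for the $\ell_1$ norm, we are given $Ax$ and must produce a vector $\hat x$ with

$$\|x-\hat x\|_1\le C\cdot \mathrm{Err}_k(x). \tag{1}$$

Here $\mathrm{Err}_k(x)$ is the $\ell_1$ distance from $x$ to the set of *$k$-sparse* vectors, those with at most $k$ nonzero entries.

For a constant $C$, this can be achieved with $O(k\log(n/k))$ rows and $O(\log(n/k))$ nonzero entries in each column [BGI+08]. The number of rows is optimal [BIPW10]. The main theorem of [Nac10] says that, with this many rows, the number of nonzero entries per column is optimal too. Our purpose is to give a simpler proof of that theorem.

### 1.1 Formal definitions and results

Throughout, $1\le k<n$, $C>0$, and logarithms are to base 2.

**Definition 1.** A matrix has *column sparsity* $s$ if none of its columns has more than $s$ nonzero entries.

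**Definition 2.** A *$C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm* $(A,\mathcal A)$ consists of a real $m\times n$ matrix $A$ and a map $\mathcal A$ such that $\hat x=\mathcal A(Ax)$ satisfies (1) for every $x\in\mathbb R^n$.

**Theorem 1.** *Suppose that $(A,\mathcal A)$ is a $C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm, that $A$ has column sparsity $s$, and that $m\le Kk\log(n/k)$ for a positive integer $K$. Then*

$$s\ \ge\ \frac{\log(n/k)}{16K\log(C+2)}.$$

For constant $C$ and $m=\Theta(k\log(n/k))$ this gives $s=\Omega(\log(n/k))$, which is Theorem 1 of [Nac10].

### 1.2 Our techniques

Divide the rows into about $\frac12\log(n/k)$ groups of $O(k)$ rows each. By pigeonhole, about $k\sqrt{n/k}$ columns meet exactly the same groups, so they span a space of dimension $O(sk)$. It remains to show that so many columns must span a space of dimension $\Omega(k\log(n/k))$.

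For this we split the columns into $k$ blocks, and build signals by placing coins of values $L,L^2,\dots,L^T$ in each block. If the dimension is too small, a second pigeonhole gives two placements with nearly equal sketches. Cancel the coins on which they agree. In every block, the largest remaining coin is worth much more than all the others together. We are left with two nearly $k$-sparse signals that are far apart but have nearly equal sketches, which (1) forbids.

The cancellation works for *any* two distinct placements, so we do not need a code to keep the signals apart. Since $T$ can be as large as we like, constants depending on $A$ are harmless, and the crudest count of the possible sketches suffices.

### 1.3 Related work

The proof in [Nac10] takes a Gilbert–Varshamov code of $k$-sparse vectors and averages over the $\binom m{sk}$ possible supports of their sketches. It then proves a separation lemma and compares the volumes of images of $\ell_1$ balls in a subspace. Finally it estimates the binomial coefficient and solves an inequality of the form $cu\le\log(c'u)$. The shortest version we know is that of Indyk and Razenshteyn [IR13, Theorem 5]. It is stated for matrices with the restricted isometry property in $\ell_1$, and it too uses a code, a volume bound and a binomial estimate. The deterministic row lower bounds of [BIPW10] and [FPRU10, Theorem 2.7] also rest on a code and a volume bound. We use none of these results.

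Several of our ingredients have precedents. Lemma 1 is a standard form of the null space property [CDD09], and is a one-sided version of the separation lemma in [BIPW10, Nac10]. Sums of sparse vectors with geometrically growing weights appear in the randomized lower bound of [BIPW10], where the summands are codewords. Finding two inputs with nearly equal images is Dirichlet's box argument. Nelson and Nguyễn [NN13] prove sparsity lower bounds in $\ell_2$ by pigeonholing columns according to the pattern of their large entries.

We have not seen elsewhere the blockwise cancellation, which removes the code, or the grouping of rows, which removes the closing estimates.

## 2 Properties of compressed sensing matrices

Fix a $C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm $(A,\mathcal A)$. Column sparsity plays no role in this section.

**Lemma 1.** *If $u$ and $v$ are $k$-sparse and $A(u+w)=Av$, then $\|u-v\|_1\le (C+1)\|w\|_1$.*

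*Proof.* Since $\mathrm{Err}_k(v)=0$, we have $\mathcal A(Av)=v$. So $v$ is also the output for the signal $u+w$, and (1) gives $\|u+w-v\|_1\le C\|w\|_1$. Now apply the triangle inequality. □

**Lemma 2.** *Let $q$ be a positive integer. If some $kq$ columns of $A$ span a space of dimension $r$, then $q^k\le (C+2)^r$.*

*Proof.* Put $L=C+2$ and suppose that $q^k>L^r$. Split the indices of these columns into $k$ blocks of size $q$, and give each block $T$ coins, of values $L,L^2,\dots,L^T$. A *placement* puts every coin on an index of its own block; coins may share an index. Its *signal* is the vector in $\mathbb R^n$ that records the total value on each index. There are $q^{kT}$ placements.

Fix $r$ of the columns that form a basis of the span. The entries of each signal are at most $2L^T$, so the coefficients of its sketch in this basis are $O(L^T)$, with a constant independent of $T$. These coefficient vectors can therefore be covered by $O(L^{rT})$ cubes of $\ell_1$ diameter at most 1. For large $T$, two distinct placements, with signals $x$ and $y$, fall in the same cube. Since the basis consists of columns of $A$, this gives

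$$A(x-y)=Az\quad\text{for some } z \text{ with } \|z\|_1\le 1. \tag{2}$$

Remove every coin that lies on the same index in both placements, and let $x,y$ now be the signals of the remaining coins. Their difference is unchanged, so (2) still holds. In each block that has a coin left, call the most valuable one the *leader*. There is at least one leader. Let $H$ be the total value of the leaders, and let $u$ and $v$ be their contributions to $x$ and $y$. Then $u$ and $v$ are $k$-sparse and have disjoint supports, so $\|u-v\|_1=2H$.

If a leader has value $h$, the other remaining coins of its block are worth at most $L+L^2+\dots+h/L=(h-L)/(L-1)$ in total. Summing over the leaders,

$$\|x-u\|_1=\|y-v\|_1\le\frac{H-L}{L-1}.$$

By (2), the vector $w=(x-u)-(y-v)-z$ satisfies $A(u+w)=Av$. Lemma 1 now gives

$$2H\ \le\ (L-1)\|w\|_1\ \le\ 2(H-L)+(L-1)\ <\ 2H,$$

a contradiction. □

## 3 Deterministic lower bound for general matrices

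*Proof of Theorem 1.* The vectors $0$ and $e_1$ are both recovered exactly, so $A\ne0$ and $s\ge1$. This settles the case $n<4k$. Otherwise put $g=\lfloor\frac12\log(n/k)\rfloor\ge\frac14\log(n/k)$, so that

$$n\ge k4^g\qquad\text{and}\qquad m\le 4Kkg.$$

Divide the rows into $g$ groups of at most $4Kk$ rows each. The *type* of a column is the set of groups in which it has a nonzero entry. There are at most $2^g$ types, so some $k2^g$ columns have the same type. This type contains at most $s$ groups, so these columns span a space of dimension at most $4Kks$. Lemma 2 with $q=2^g$ gives $2^{gk}\le (C+2)^{4Kks}$, and hence

$$s\ \ge\ \frac{g}{4K\log(C+2)}\ \ge\ \frac{\log(n/k)}{16K\log(C+2)}. \qquad\square$$

## 4 Further discussions

Applied to any $k\lfloor n/k\rfloor$ columns, Lemma 2 reproves the deterministic row lower bound of [BIPW10], in the form

$$m\ \ge\ \frac{k\log\lfloor n/k\rfloor}{\log(C+2)}.$$

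The argument of [Nac10] also yields a tradeoff between $m$ and $s$, recorded in [IR13, Theorem 5]. Our proof gives the same tradeoff when the groups have $k$ rows.

**Corollary 1.** *Let $(A,\mathcal A)$ be as in Definition 2, where $A$ has column sparsity $s\in\mathbb N$ and $m\ge 2sk$. Then*

$$\frac nk\ \le\ \binom{\lceil m/k\rceil}{s}(C+3)^s.$$

*In particular, $s\log\frac{m}{sk}=\Omega(\log(n/k))$ for constant $C$.*

*Proof.* Divide the rows into $g=\lceil m/k\rceil$ groups of at most $k$ rows, and assign to each column a set of $s$ groups that covers its support. With $B=\binom gs$, at least $n/B$ columns receive the same set, and they span a space of dimension at most $sk$. Hence $\lfloor n/(kB)\rfloor\le (C+2)^s$, by Lemma 2 if the left side is positive and trivially otherwise. As $s\ge1$, it follows that $n/(kB)\le (C+2)^s+1\le (C+3)^s$. The last claim follows from $B\le (2em/(sk))^s$ and $m/(sk)\ge2$. □

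Besides its main theorem, [Nac10] proves two bounds for exact recovery with zero-one matrices, and conjectures that Theorem 1 extends to randomized algorithms. We do not address these here. Our proof chooses its signals after seeing $A$, so it does not apply directly to the randomized case.
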